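# SHARP ENTROPY BOUNDS AND CHAOS LIMITS FOR U-PROCESSES OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

Hoeffding's expansion splits a U-process of order $m$, based on $n$ observations, into degenerate processes. For classes of kernels with a uniform entropy bound, we prove a maximal inequality for every term and every remainder of the expansion. It holds for all $m\le n$, and among bounds depending on the order only through $m/n$ it is optimal, up to a factor $C^k$ for the $k$th term. When $m=o(n)$ and the squared envelopes are uniformly integrable, it yields a Gaussian chaos approximation for each remainder, under entropy conditions that cannot be weakened. A test for uniformity on the circle serves as an example.

*AMS subject classifications.* Primary 60F17, 60E15; secondary 62E20.

*Key words and phrases.* U-statistics of infinite degree, Hoeffding expansion, maximal inequalities, covering numbers, Gaussian chaos, goodness of fit.

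**1. Introduction.** A U-process is usually studied through the first nonvanishing term of its Hoeffding expansion. Nolan and Pollard (1988) took this route for kernels of two arguments, obtaining a Gaussian limit in general and a limit built from $\chi^2$ variables in the degenerate case. Both theorems rest on a maximal inequality that they could not carry over to more arguments. Here we find the form that such an inequality must take when the number of arguments is left completely free.

Suppose $\xi_1,\dots,\xi_n$ are sampled independently from a distribution $P$ on $X$, and $\mathscr F$ is a class of symmetric functions on $X^m$, where $m\le n$. For a function $g$ of at most $n$ arguments, let $U_ng$ be its average over all tuples of distinct observations. Measures act as linear functionals, so $\mathbb P$ denotes both probability and expectation. Define

$$\pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-P)\otimes\cdots\otimes(\delta_{x_k}-P)\otimes P^{m-k}f,$$

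$$D_kf=\binom mkU_n\pi_kf,\qquad R_kf=\sum_{j=k}^mD_jf .$$

Hoeffding's expansion reads $U_nf=P^mf+D_1f+\dots+D_{k-1}f+R_kf$. The term $D_1f$ is the Hájek projection. The terms are orthogonal, with

$$(1)\qquad \mathbb P(D_kf)^2=\binom mk^2\binom nk^{-1}P^k(\pi_kf)^2,\qquad \sum_k\binom mkP^k(\pi_kf)^2=P^mf^2 .$$

For one kernel, therefore, $D_kf$ and $R_kf$ are of order at most $(m/n)^{k/2}$, however large $m$ may be. The problem is to keep this order after taking a supremum over $\mathscr F$. The difficulty is that $\pi_kf$ is small only through orthogonality under $P^m$, a property that is lost for the empirical measures produced by symmetrization.

Let $F$ be an envelope, so that $|f|\le F$ for all $f$ in $\mathscr F$, and write $\|g\|_\mu=(\mu g^2)^{1/2}$. Call a nonincreasing function $H:(0,1]\to[0,\infty)$ an *entropy bound under* $\mu$ if, for each $\varepsilon$, some set of at most $e^{H(\varepsilon)}$ members of $\mathscr F$ approximates every member to within $\varepsilon\|F\|_\mu$. Call $H$ a *uniform entropy bound* if this holds for every finitely supported probability measure $\mu$. Put

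$$(2)\qquad \psi(x)=\begin{cases}x^{1/2},&x\le1,\\ x/\log(ex),&x>1,\end{cases}\qquad \Psi_k(x)=\psi(x)^{k-1}\min\{1,\psi(x)\}.$$

Theorem 12 shows that a uniform entropy bound implies, for all $1\le k\le m\le n$,

$$(3)\qquad \mathbb P\sup_{\mathscr F}|D_kf|\le C^k(P^mF^2)^{1/2}\int_0^1\psi\Big(\frac mn\Big(1+\frac{H(\varepsilon)}k\Big)\Big)^k\,d\varepsilon ,$$

with $C$ universal. The same bound holds for $R_k$ with $\Psi_k$ in place of $\psi^k$, and there are local and $\mathscr L^q$ versions. In particular,

$$(4)\qquad \mathbb P\sup_{\mathscr F}|R_2f|\le C\,\frac mn\,(P^mF^2)^{1/2}\Big(1+\int_0^1H(\varepsilon)\,d\varepsilon\Big).$$

Thus the covering integral of Nolan and Pollard controls the error of linearization at every order. Theorem 17 shows that (3) and its analogue for $R_k$ are attained, up to a factor $C^k$, when $n/m$ is any given integer and $m$ is large.

Theorem 20 draws the consequences for $m=o(n)$, assuming uniformly integrable squared envelopes. The standardized remainder $R_k$ is approximated by a bounded Gaussian chaos process of order $k$ if the integral of

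$$H^{1/2}\quad(k=1),\qquad H\quad(k=2),\qquad \psi(H)^{k-1}\quad(k\ge3)$$

is finite. It may be replaced by its leading term $D_k$ if $\int\psi(H)^k<\infty$. Each conclusion can fail whenever its integral diverges. For example, if $H(\varepsilon)=\varepsilon^{-\alpha}$ with $1\le\alpha<2$, the standardized U-process is asymptotically Gaussian, yet its Hájek projection can be unbounded in probability. This does not happen for fixed $m$.

The theory for fixed $m$ is due to Arcones and Giné (1993) and Sherman (1994). Heilig and Nolan (2001) allowed $m=o(n^{1/3})$. The best result known to us for infinite classes is that of Minsker and Yao (2026), who linearize bounded Euclidean classes when $m^2/n$ is small. For $d$ kernels with subexponential tails, Ritzwoller and Syrgkanis (2026) bound $R_2$ by $O_p(mn^{-1}\log^2(dn))$, provided $m\log(dn)/n$ is small. For a single kernel and $m=n$, the $\mathscr L^q$ form of (3) reduces to Kwapień's (2010) sharp version of a theorem of Bourgain. Unlike Nolan and Pollard, we use uniform rather than random entropy bounds.

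Our method avoids estimating $D_k$ directly. We regard the $D_k$ as coefficients of a polynomial, as in Pisier's (1982) work on $K$-convexity. A random grouping of the arguments, combined with Hoeffding's (1963) averaging device, expresses the finite differences of this polynomial through degenerate processes whose order does not involve $m$. The coefficients are then recovered from differences of order about $4k$ by Richardson extrapolation, in the manner of Marchaud's inequality in approximation theory.

**2. Main results.** All classes are countable, so that suprema are measurable. The letters $C,c$ denote positive universal constants, and $C_k$ depends only on $k$; their values may change. Write $\|\cdot\|_q$ for the $\mathscr L^q$ norm under $\mathbb P$ or $P^m$, and for a random functional $Y$ put

$$\|Y\|_{q,\mathscr F}=\Big\|\sup_{\mathscr F}|Yf|\Big\|_q .$$

The function $\psi$ is increasing, and $\psi(ax)\le a\psi(x)$ for $a\ge1$.

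We use two standard hypercontractive inequalities, valid for $r\ge2$ [de la Peña and Giné (1999), Chapter 3]. A polynomial $V$ of degree at most $k$ in independent Gaussian variables, or in independent signs, satisfies $\|V\|_r\le(r-1)^{k/2}\|V\|_2$. A standard normal $W$ satisfies $\|a+bW\|_r^2\le a^2+(r-1)b^2$.

Put $N=\lfloor n/m\rfloor$, and arrange the first $Nm$ observations into disjoint $m$-tuples $Z_1,\dots,Z_N$. Until the end of Corollary 16, suppose that $H$ is a uniform entropy bound, $q\ge2$, $\|F\|_q<\infty$, and $\delta\in(0,1]$ satisfies

$$(5)\qquad \Big\|\sup_{\mathscr F}\Big(N^{-1}\sum_{s\le N}f(Z_s)^2\Big)^{1/2}\Big\|_q\le\delta\|F\|_q .$$

The value $\delta=1$ always qualifies. We begin with the usual chaining bound, in a form that keeps track of constants.

**LEMMA 6.** *Let $H$ be an entropy bound under a probability measure $\mu$, with $\tau=\|F\|_\mu<\infty$ and $\theta=\sup_{\mathscr F}\|f\|_\mu$. Let $Y$ be a random linear functional on the span of $\mathscr F$ such that $\|Yg\|_r\le w(r)\|g\|_\mu$ for all $r\ge2$, with $w$ nondecreasing. Then for each $j\ge1$,*

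$$\|Y\|_{q,\mathscr F}\le4e^j\tau\int_0^{\theta/\tau}w\big(q+H(\varepsilon)/j\big)\,d\varepsilon .$$

PROOF. We may suppose $\theta>0$. Put $\varepsilon_i=2^{-i}\theta/\tau$ and $\mathscr F_0=\{0\}$. For $i\ge1$ take an $\varepsilon_i\tau$-net $\mathscr F_i$ with at most $e^{H(\varepsilon_i)}$ members. Link each of them to a member of $\mathscr F_{i-1}$ within distance $\varepsilon_{i-1}\tau$. With $r=q+H(\varepsilon_i)/j$, the largest increment of $Y$ across these links has $\mathscr L^q$ norm at most

$$e^{H(\varepsilon_i)/r}w(r)\varepsilon_{i-1}\tau\le4e^j\tau\, w(r)(\varepsilon_i-\varepsilon_{i+1}).$$

Summation gives the asserted bound for the maximum over any $\mathscr F_i$. For a finite subclass, the error of approximation by $\mathscr F_i$ tends to zero in $\mathscr L^q$. Monotone convergence takes care of the whole class. □

Define the random polynomial $\phi_f(\rho)=\sum_{k=0}^m\rho^kD_kf$, where $D_0f=P^mf$. For $A\subseteq\{1,\dots,m\}$, let $f_A$ be $f$ with the arguments outside $A$ integrated out. Then $f_A=\sum_{S\subseteq A}\pi_{|S|}f(x_S)$. Consequently, if $A$ contains each index independently with probability $\rho$, and $\mathbb P_A$ averages over $A$ alone,

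$$(7)\qquad \phi_f(\rho)=\mathbb P_A\,U_nf_A .$$

The main estimate concerns the finite differences

$$\Delta_\ell^jf=\sum_{b=0}^j(-1)^{j-b}\binom jb\phi_f(b/\ell).$$

**LEMMA 8.** *For integers $1\le j\le\ell$, and $t=\ell/j$,*

$$\|\Delta^j_\ell\|_{q,\mathscr F}\le C^j\|F\|_q\int_0^\delta\min\Big\{1,\frac{q+H(\varepsilon)/j}{Nt\log(et)}\Big\}^{j/2}d\varepsilon .$$

PROOF. Independently of the sample, assign each of the indices $1,\dots,m$ to one of $\ell$ groups, independently and uniformly. Groups may be empty. Let $Z_{a,s}$ be the part of $Z_s$ that falls in group $a$, let $P_a$ be its distribution, and let $\hat P_a$ be the empirical measure of $Z_{a,1},\dots,Z_{a,N}$. Define

$$Yf=\binom\ell j^{-1}\sum_{|S|=j}\ \bigotimes_{a\in S}(\hat P_a-P_a)\otimes\bigotimes_{a\notin S}P_a\ f ,$$

where $S$ runs over subsets of $\{1,\dots,\ell\}$.

Expand the first product. A term that contains $\hat P_a$ for exactly $b$ groups is an average of values of $f_A$ at distinct observations, where $A$ is the union of those groups. Its conditional expectation, given the grouping and the symmetric events of the sample, is $U_nf_A$. The set $A$ contains each index independently with probability $b/\ell$. By (7), $\Delta^j_\ell f$ is therefore the conditional expectation of $Yf$ given the symmetric events. By Jensen's inequality it suffices to bound $\|Y\|_{q,\mathscr F}$ for each fixed grouping.

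Put $L=1+\lceil44t\rceil$. Generate independent $Z_{a,s,u}$ from $P_a$, for $s\le N$ and $u\le L$, together with independent indices $I_{a,s}$ uniform on $\{1,\dots,L\}$. Realize $Z_{a,s}$ as $Z_{a,s,I_{a,s}}$. Let $\mu_a$ be the empirical measure of all $NL$ points for group $a$, and put

$$\mu=\bigotimes_a\mu_a,\qquad\nu_a=\hat P_a-\mu_a .$$

The unselected points have empirical measure $\tilde P_a=\mu_a-\nu_a/(L-1)$. Given the selected points, the $\tilde P_a$ are independent and have means $P_a$. Hence $Y$ is a conditional expectation of the functional $\tilde Y$ obtained by replacing each $P_a$ by $\tilde P_a$. Since $\hat P_a-\tilde P_a=L\nu_a/(L-1)$,

$$(9)\qquad \tilde Y=\binom\ell j^{-1}\Big(\frac L{L-1}\Big)^j\sum_{i=j}^\ell\binom ij\Big(\frac{-1}{L-1}\Big)^{i-j}A_i,\qquad A_i=\sum_{|S|=i}\bigotimes_{a\in S}\nu_a\otimes\bigotimes_{a\notin S}\mu_a .$$

Now hold the array $\{Z_{a,s,u}\}$ fixed, leaving only the $I_{a,s}$ random. Identify $\mu_a$ with the uniform measure on the labels $(s,u)$. We need two bounds on $A_i$.

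The density of $\nu_a$ with respect to $\mu_a$ has mean zero and second moment $L-1$. The summands of $A_i$ therefore have orthogonal densities with respect to $\mu$. For $i\ge j$ we have $\binom\ell i\le(et)^i$, and $et\le(L-1)/16$. The Cauchy–Schwarz inequality gives

$$(10)\qquad |A_ig|\le\Big[\binom\ell i(L-1)^i\Big]^{1/2}\|g\|_\mu\le\Big(\frac{L-1}4\Big)^i\|g\|_\mu .$$

The second bound is

$$(11)\qquad \|A_ig\|_r\le\Big(\frac{8rL}{N\log L}\Big)^{i/2}\|g\|_\mu\qquad\text{for }r\ge2 .$$

To prove it, first take $g$ to be a function on the labels of one group. Then $\nu_ag=N^{-1}\sum_s\eta_s$, where the $\eta_s$ are independent and centered, with variances $v_s^2$ satisfying $\sum_sv_s^2\le N\operatorname{var}_{\mu_a}g$. Each value of $\eta_s$ has probability at least $1/L$, so $\eta_s^2\le Lv_s^2$. Because $(\log L)^p\le p!\,L$ for positive integers $p$,

$$\mathbb P\eta_s^{2p}\le L^{p-1}v_s^{2p}\le(2p-1)!!\,(L/\log L)^pv_s^{2p}.$$

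Subtract an independent copy from each $\eta_s$. The odd moments of the difference vanish, and its even moments are at most those of a centered normal variable with variance $4v_s^2L/\log L$. For an even integer $r'$ in $[r,2r]$, Jensen's inequality and expansion of the $r'$th power now give

$$\|\mu_ag+\lambda\nu_ag\|_{r'}^2\le(\mu_ag)^2+\frac{4(r'-1)L\lambda^2}{N\log L}\operatorname{var}_{\mu_a}g .$$

Thus $\mu_a+\lambda\nu_a$ is a contraction from $\mathscr L^2(\mu_a)$ to $\mathscr L^r(\mathbb P)$ when $\lambda^{-2}=8rL/(N\log L)$. By Minkowski's integral inequality, so is the tensor product of these operators over $a$. That product maps the $i$th Hoeffding component of a function $g$ under $\mu$ to $\lambda^iA_ig$, and the component has norm at most $\|g\|_\mu$. This proves (11).

Let $\beta$ be the smaller of $(L-1)/4$ and $(8rL/(N\log L))^{1/2}$. Then

$$\sum_{i\ge j}\binom ij\frac{\beta^i}{(L-1)^{i-j}}=\beta^j\Big(1-\frac\beta{L-1}\Big)^{-j-1}\le(4/3)^{j+1}\beta^j .$$

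Also $\binom\ell j\ge t^j$ and $44t\le L\le46t$. From (9), (10) and (11),

$$\|\tilde Yg\|_r\le w(r)\|g\|_\mu,\qquad w(r)=C^j\min\Big\{1,\frac r{Nt\log(et)}\Big\}^{j/2}.$$

Apply Lemma 6 conditionally on the array, and put $J(y)=\int_0^yw(q+H(\varepsilon)/j)\,d\varepsilon$. Since $J$ is concave, the conditional bound satisfies

$$4e^j\tau J(\theta/\tau)\le4e^jJ(\delta)(\tau+\theta/\delta).$$

It remains to integrate over the array. Within each group, independently, put the $N$ selected points in random order, and reassemble the groups into $N$ tuples. Unconditionally these tuples are a sample from $P^m$. Given the array, each has distribution $\mu$. Jensen's inequality and (5) yield $\|\tau\|_q\le\|F\|_q$ and $\|\theta\|_q\le\delta\|F\|_q$, which completes the proof. □

The $k$th difference alone cannot recover $D_k$, because its bound, multiplied by $\ell^k$, diverges with $\ell$. Differences of order higher than $2k$ have bounds that remain summable after this multiplication.

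**THEOREM 12.** *Let $\mathscr F$ have uniform entropy bound $H$ and envelope $F$ in $\mathscr L^q(P^m)$, $q\ge2$, and let $\delta$ satisfy (5). Put $x(\varepsilon)=(q+H(\varepsilon)/k)/N$. There is a universal constant $C$ such that, for all $1\le k\le m\le n$,*

$$\|D_k\|_{q,\mathscr F}\le C^k\|F\|_q\int_0^\delta\psi(x(\varepsilon))^k\,d\varepsilon,\qquad \|R_k\|_{q,\mathscr F}\le C^k\|F\|_q\int_0^\delta\Psi_k(x(\varepsilon))\,d\varepsilon .$$

PROOF. Let $\ell=8kt$, with $t=1,2,4,\dots$. Newton's formula gives $\phi_f(b/\ell)=\sum_{j\le b}\binom bj\Delta_\ell^jf$. The polynomial

$$p_\ell(\rho)=\sum_{j<4k}\binom{\ell\rho}j\Delta^j_\ell f$$

therefore agrees with $\phi_f$ at the nodes $b/\ell$, $0\le b<4k$. Write $[p]_i$ for the coefficient of $\rho^i$ in a polynomial $p$. Since $\ell^j\Delta_\ell^jf\to\phi_f^{(j)}(0)$, we have $[p_\ell]_i\to D_if$ for $i\le k$ as $\ell\to\infty$.

On the circle $|z|=k$ we have $|\binom zj|\le2^{k+j}$. By Cauchy's estimate,

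$$(13)\qquad \Big|\Big[\binom{\ell\rho}j\Big]_i\Big|\le2^{k+j}(\ell/k)^i .$$

For $k\le j\le8k$, Lemma 8 implies

$$(14)\qquad \|\Delta_\ell^j\|_{q,\mathscr F}\le C^k\|F\|_q\int_0^\delta\min\Big\{1,\frac{x(\varepsilon)}{t\log(et)}\Big\}^{j/2}d\varepsilon .$$

The polynomial $p_\ell-p_{2\ell}$ has degree less than $4k$. At the node $b/\ell$ its value is

$$\phi_f(b/\ell)-p_{2\ell}(b/\ell)=\sum_{j=4k}^{2b}\binom{2b}j\Delta^j_{2\ell}f .$$

Reconstruct it from these values by Newton's formula, and apply (13). For $1\le i\le k$ this gives

$$\big|[p_\ell-p_{2\ell}]_i\big|\le C^kt^i\sum_{j=4k}^{8k}|\Delta^j_{2\ell}f| .$$

Sum over $t$ and use (14) to get

$$(15)\qquad \big\|D_i-[p_{8k}]_i\big\|_{q,\mathscr F}\le C^k\|F\|_q\int_0^\delta S_i(x(\varepsilon))\,d\varepsilon,\qquad S_i(x)=\sum_{t=1,2,4,\dots}t^i\min\Big\{1,\frac x{t\log(et)}\Big\}^{2k}.$$

If $x\le1$ then $S_i(x)\le2x^{2k}$. If $x>1$, define $t_*\ge1$ by $t_*\log(et_*)=x$. Then $\log(ex)\le2\log(et_*)$, so $t_*\le2\psi(x)$. Splitting the sum at $t_*$ gives $S_i(x)\le4t_*^i\le4(2\psi(x))^i$.

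The coefficient $[p_{8k}]_k$ involves only differences of order at least $k$. By (13) and (14), its norm is at most

$$C^k\|F\|_q\int_0^\delta\min\{1,x(\varepsilon)\}^{k/2}\,d\varepsilon .$$

Together with (15) for $i=k$, this proves the first assertion.

For the second, write

$$R_kf=\Big(\phi_f(1)-\sum_{i=0}^{k-1}[p_{8k}]_i\Big)-\sum_{i=1}^{k-1}\big(D_if-[p_{8k}]_i\big),$$

and substitute $\phi_f(1)=\sum_{j\le8k}\binom{8k}j\Delta^j_{8k}f$. In the first bracket the differences of order $j<k$ cancel, because $\binom{8k\rho}j$ then has degree less than $k$. The other differences have coefficients bounded by $C^k$, so (14) bounds the bracket by the same integral of $\min\{1,x\}^{k/2}$. The remaining terms are covered by (15) with $i\le k-1$. All the resulting integrands are at most $C^k\Psi_k(x)$. □

Inequalities (3) and (4) follow because $1/N\le2m/n$ and $\Psi_2(x)\le x$. Two further consequences are worth recording.

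**COROLLARY 16.** (i) *If $F=1$ and $s\ge1$ then, with probability at least $1-e^{-s}$,*

$$\sup_{\mathscr F}|U_nf-P^mf-D_1f|\le C\,\frac mn\Big(s+\int_0^1H(\varepsilon)\,d\varepsilon\Big).$$

(ii) *If $H(\varepsilon)=V\log(e/\varepsilon)$ and $(V+q)m\le n$ then, for every $k\ge1$,*

$$\|R_k\|_{q,\mathscr F}\le\|F\|_q\big(C(V+q)m/n\big)^{k/2}.$$

PROOF. For (i), apply Markov's inequality with $q=2s$. For (ii), put $y=\log(e/\varepsilon)$. Then

$$\psi(x(\varepsilon))\le2(1+y/k)\big((V+q)m/n\big)^{1/2},$$

and $(1+y/k)^k\le2^ke^{y/2}$, which has integral at most $C^k$. □

Part (i) transfers concentration inequalities from the empirical process $D_1$ to the U-process, for every $m$ and at every confidence level. Part (ii) covers the Euclidean classes of Nolan and Pollard (1987). For them the whole Hoeffding expansion converges geometrically, uniformly over the class, once $n/m$ exceeds a constant multiple of $V+2$.

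Next we show that both branches of $\psi$, including the logarithm, are needed.

**THEOREM 17.** *Fix integers $k,N\ge1$, a number $q\ge2$ and a nonincreasing $H:(0,1]\to[0,\infty)$. Let $P$ be uniform on $(0,1)$ and $n=Nm$. Let $(Y,\Theta)$ be either $(D_k,\psi^k)$ or $(R_k,\Psi_k)$, and let $B$ be finite. In each of the following cases, for all large enough $m$ there is a finite class with envelope $1$ and uniform entropy bound $H$ that satisfies the stated inequality, with $c$ universal.*

(i) *If $B\le\int_0^1\Theta\big((q+H(\varepsilon)/k)/N\big)\,d\varepsilon$, then $\|Y\|_{q,\mathscr F}\ge c^kB$.*

(ii) *If $B\le\int_{\{H\ge300k\}}\Theta\big(H(\varepsilon)/(kN)\big)\,d\varepsilon$, then $\mathbb P\{\sup_{\mathscr F}|Yf|\ge c^kB\}\ge1/3$.*

PROOF. Take a fixed finite number of disjoint intervals of length $k/m$. Let $f_i$ indicate that none of the $m$ arguments lies in the $i$th interval, and let $K_i$ count the observations in that interval. As $m\to\infty$, the $K_i$ converge in distribution to independent Poisson variables with mean $kN$.

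Given $K_i=K$, the number $T$ of these $K$ observations that fall in a random $m$-subset of the sample is asymptotically binomial with parameters $K$ and $1/N$. By (7), $\phi_{f_i}(\rho)$ is the expectation over $T$ of

$$\big(1-\rho-(1-\rho)k/m\big)^T\big(1-(1-\rho)k/m\big)^{m-T}.$$

It therefore converges, locally uniformly for complex $\rho$, to

$$g(\rho)=e^{k(\rho-1)}(1-\rho/N)^K .$$

Hence $D_kf_i$ converges to $g^{(k)}(0)/k!$, and $R_kf_i$ converges to the corresponding Taylor remainder of $g$ at $1$.

Suppose $K=kN(1+u)$ with $u\ge4N^{-1/2}$, and put $a_j=(-1)^jg^{(j)}$. Differentiating the identity $(N-\rho)g'=(k(N-\rho)-K)g$ gives

$$(N-\rho)a_{j+1}=\big(K-k(N-\rho)-j\big)a_j-jk\,a_{j-1}.$$

We claim that $a_{j+1}\ge(ku/2)a_j>0$ on $[0,1)$ for $0\le j<k$. By induction on $j$, the right side of the recurrence is at least

$$(kNu-k-2k/u)a_j\ge(kNu/2)a_j,$$

which proves the claim. Thus $a_k\ge(ku/2)^kg$, and $|g^{(k)}(0)|/k!\ge(u/2e)^k$.

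On the interval $0\le\rho\le1/(2+2u)$ we have $g\ge e^{-2k}$. The absolute value of the Taylor remainder is therefore

$$\int_0^1\frac{(1-\rho)^{k-1}}{(k-1)!}\,a_k(\rho)\,d\rho\ge(4e^2)^{-k}\frac{u^k}{1+u}.$$

Both lower bounds increase with $u$. For either choice of $Y$, and any $y\ge1$, it follows that

$$(18)\qquad K\ge kN\big(1+4\psi(y/N)\big)\quad\text{implies}\quad\lim_m|Yf_i|\ge c^k\Theta(y/N).$$

Let $K$ now be Poisson with mean $\Lambda=kN$, and put $u=4\psi(y/N)$. By Stirling's formula, an integer $j=\Lambda(1+v)$ with $v\ge0$ has probability at least $e^{-1}j^{-1/2}\exp(-\Lambda v\log(1+v))$. At least $\Lambda u$ integers have $u\le v\le3u$. Summing over them, and using $\psi(x)\log(1+\psi(x))\le x$, we get

$$(19)\qquad \mathbb P\{K\ge\Lambda(1+u)\}\ge(2e)^{-1}e^{-9\Lambda u\log(1+u)}\ge e^{-146ky}.$$

For $s\ge0$, let $\mathscr G_s$ consist of $0$ and the first $\lceil\exp(146k2^s)\rceil$ of the $f_i$. It has at most $\exp(147k2^s)$ members. By (18) and (19), after a reduction of $c$, the event

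$$\max_{\mathscr G_s}|Yf|\ge c^k\Theta(2^s/N)$$

has probability at least $1/2$ for all large $m$.

Put $\varepsilon_s=\sup\{\varepsilon:H(\varepsilon)\ge300k2^s\}$, with $\sup\varnothing=0$, and $e_s=\varepsilon_s-\varepsilon_{s+1}$. Under the hypothesis of (ii) we can choose $s_0$ such that

$$\Sigma=\sum_{s\le s_0}e_s\Theta(2^s/N)\ge600^{-k}B/2 .$$

Let $\mathscr F$ consist of all sums $\sum_{s\le s_0}e_sg_s$ with $g_s\in\mathscr G_s$. These lie between $0$ and $1$. Given $\varepsilon$, replace $g_s$ by $0$ for every $s$ with $\varepsilon_s\le\varepsilon$. This moves each member by at most $\varepsilon$ in the supremum norm. The logarithm of the number of surviving members is at most $\sum_{s:\,\varepsilon_s>\varepsilon}147k2^s\le H(\varepsilon)$. So $H$ is a uniform entropy bound.

The range of $Y$ over $\mathscr F$ is the weighted sum of its ranges over the $\mathscr G_s$, each of which contains $0$. Hence

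$$2\sup_{\mathscr F}|Yf|\ge\sum_{s\le s_0}e_s\max_{\mathscr G_s}|Yf| .$$

The right side dominates a variable with values in $[0,c^k\Sigma]$ and mean at least $c^k\Sigma/2$. Such a variable is at least $c^k\Sigma/4$ with probability at least $1/3$. This proves (ii).

For the one-member class $\{f_1\}$, (18) and (19) with $y=q$ give $\|Yf_1\|_q\ge c^k\Theta(q/N)$ for large $m$. The integral in (i) is at most $C^k$ times the sum of $\Theta(q/N)$ and the integral in (ii). One of the two classes therefore serves for (i). □

We turn to limit theorems. Fix $k$, and allow $m\ge k$, $P$, $\mathscr F$ and $F$ to change with $n$. Let $I_k$ be the multiple Wiener–Itô integral for an isonormal process on $\mathscr L^2(P)$. Define

$$h_f=\binom mk^{1/2}\pi_kf,\qquad Qf=\frac{I_k(h_f)}{\sqrt{k!}},\qquad \gamma=\binom nk^{1/2}\binom mk^{-1/2}.$$

The factor $\gamma$ lies between $N^{k/2}$ and $C_kN^{k/2}$. By (1), both $\gamma D_kf$ and $Qf$ have second moment $P^kh_f^2\le P^mf^2$. The process $Q$ is Gaussian for $k=1$. For $k=2$ it is, apart from scaling, the process of Nolan and Pollard (1988) for the kernels $h_f$.

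As the index class may vary, we compare processes by the bounded Lipschitz distance

$$d(Y,Y')=\sup_\Phi|\mathbb P\Phi(Y)-\mathbb P\Phi(Y')| .$$

Here $\Phi$ runs over the product measurable functionals on the bounded functions on $\mathscr F$ that are bounded by $1$ and have Lipschitz constant at most $1$ for the supremum norm.

**THEOREM 20.** *Suppose $m/n\to0$, the classes have a common uniform entropy bound $H$, and the variables $F(\xi_1,\dots,\xi_m)^2$ are uniformly integrable.*

(i) *If $\int_0^1\big(H^{k/2}+\psi(H)^{k-1}\big)<\infty$, then $\|\gamma R_k\|_{2,\mathscr F}$ and $\|Q\|_{2,\mathscr F}$ stay bounded, and $d(\gamma R_k,Q)\to0$.*

(ii) *If $\int_0^1\psi(H)^k<\infty$, then also $\gamma\|R_k-D_k\|_{2,\mathscr F}\to0$.*

(iii) *If the integral in (i) diverges, there is a sequence satisfying the other assumptions, with $F=1$, for which $\gamma\sup_{\mathscr F}|R_kf|$ is not bounded in probability. If the integral in (ii) diverges, the same is true of $\gamma\sup_{\mathscr F}|R_kf-D_kf|$.*

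PROOF. We may enlarge the envelopes so that $F\ge1$. For $y\ge1$ and $N\ge1$,

$$(21)\qquad N^{1/2}\psi(y/N)\le2\psi(y),\qquad N^{k/2}\Psi_k(y/N)\le C_k\big(y^{k/2}+\psi(y)^{k-1}\big).$$

For $y\le N$ the left sides are $y^{1/2}$ and $y^{k/2}$, and $y^{1/2}\le2\psi(y)$. For $y>N$ use $\log(ey)\le(1+\log N)\log(ey/N)$, noting that the second left side is still at most $y^{k/2}$ when $k\le2$.

Since $R_k-D_k=R_{k+1}$, the limit in (ii) follows from Theorem 12 and dominated convergence. Indeed, $N^{k/2}\Psi_{k+1}(y/N)$ is at most $(2\psi(y))^k$, and it tends to zero for each $y$. The condition in (ii) also implies the condition in (i).

For (i), Theorem 12 and (21) bound $\|\gamma R_k\|_{2,\mathscr F}$. To obtain equicontinuity, consider

$$\mathscr F(\eta)=\{f-f':f,f'\in\mathscr F,\ \|f-f'\|_2\le\eta\},\qquad 0<\eta\le1 .$$

This class has envelope $2F$ and uniform entropy bound $2H(\varepsilon/2)$. Truncation at $F\le M$, symmetrization and approximation by a finite net give

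$$\mathbb P\sup_{\mathscr F(\eta)}\Big|N^{-1}\sum_sg(Z_s)^2-P^mg^2\Big|\le C\Big[P^m(F^21_{F>M})+\varepsilon M\|F\|_2+M^2\Big(\frac{1+H(\varepsilon/2)}N\Big)^{1/2}\Big].$$

The left side therefore tends to zero, and (5) eventually holds for $\mathscr F(\eta)$ with $q=2$ and $\delta=\eta$. By Theorem 12 and (21),

$$\lim_{\eta\to0}\limsup_n\|\gamma R_k\|_{2,\mathscr F(\eta)}=0 .$$

By the law of large numbers, a finite set separated by more than $2\varepsilon\|F\|_2$ under $P^m$ remains separated, at the same relative distance, under some empirical measure. Hence $H(\varepsilon/2)$ is an entropy bound for $\mathscr F$ under $P^m$. Lemma 6 with $w(r)=r^{k/2}$ now gives boundedness and the same equicontinuity for $Q$. It thus suffices to prove that $d(\gamma R_k,Q)\to0$ for classes with a bounded number of members.

Three reductions are available for such classes. First, (1) gives $\gamma^2\mathbb P(R_{k+1}f)^2\le(m/n)P^mf^2$, so $R_k$ may be replaced by $D_k$. Second, $\gamma D_k$ and $Q$ are $\mathscr L^2$ contractions, so uniform integrability lets us truncate and assume $|f|\le M$. Third, conditioning on the $m$-fold product of a fine enough finite partition lets us assume that $X$ is finite.

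We now use Lindeberg's replacement method, as in Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Let $G_1,\dots,G_n$ be independent centered Gaussian signed measures on $X$ with the covariance of $\delta_{\xi_1}-P$. For each $i$ let $\zeta_i$ be either $\delta_{\xi_i}-P$ or $G_i$. With $S$ running over the $k$-subsets of $\{1,\dots,n\}$, put

$$v_S=\bigotimes_{i\in S}\zeta_i\,h_f,\qquad \Xi=\binom nk^{-1/2}\sum_Sv_S,\qquad V_i=\binom nk^{-1/2}\sum_{S\ni i}v_S .$$

If no $\zeta_i$ is Gaussian, $\Xi=\gamma D_kf$. If all are Gaussian, construct $Q$ from $n^{-1/2}\sum G_i$. Then $\Xi$ and $Qf$ both have variance $P^kh_f^2$, and their covariance is $\big(k!\binom nk/n^k\big)^{1/2}P^kh_f^2$. So $\Xi-Qf\to0$ in $\mathscr L^2$.

The two choices of $\zeta_i$ have the same first and second moments, and $V_i$ is linear in $\zeta_i$. Apply a test function with three bounded derivatives to the vector of the variables $\Xi$ for the different kernels. Changing $\zeta_i$ alters its expectation by at most a constant times the largest of the corresponding moments $\mathbb P|V_i|^3$. We have $\mathbb PV_i^2\le kM^2/n$, and we shall prove

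$$(22)\qquad \mathbb PV_i^4\le C_kM^4m/n^2 .$$

By the Cauchy–Schwarz inequality, the $n$ replacements then cost $O((m/n)^{1/2})$ in total. Smoothing of Lipschitz test functions finishes (i).

To prove (22), subtract an independent copy $\zeta_j'$ from each $\zeta_j$, insert random signs, and apply hypercontractivity to the signs. Then write $\zeta_j-\zeta_j'$ as twice the mean of a random choice between $\zeta_j$ and $-\zeta_j'$, and apply Jensen's inequality. The result is

$$\mathbb PV_i^4\le144^k\binom nk^{-2}\sum_{S,S'\ni i}\mathbb Pv_S^2v_{S'}^2 .$$

Let $u_j(x_1,\dots,x_j)$ be the integral of $h_f^2$ over its last $k-j$ arguments. As in Ritzwoller and Syrgkanis (2026, Lemma 2.5), apply the second identity in (1) to $\bigotimes_{a\le j}(\delta_{x_a}-P)f$. This is a kernel of $m-j$ arguments bounded by $2^jM$, so

$$u_j\le4^jM^2\binom mk\Big/\binom{m-j}{k-j}\le(4m)^jM^2 .$$

Suppose $S$ and $S'$ share $j$ non-Gaussian indices. Gaussian hypercontractivity, applied conditionally on the sample, gives

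$$\mathbb Pv_S^2v_{S'}^2\le9^kP^ju_j^2\le9^k(4m)^jM^4 .$$

For $1\le s\le k$, at most $C_kn^{2k-1-s}$ pairs $S,S'$ containing $i$ have $|S\cap S'|=s$, and for them $j\le s$. Summation over $s$ gives (22).

Finally, (iii) follows from Theorem 17(ii). If $\int\psi(H)^{k-1}=\infty$, the integral there for $R_k$ is infinite for every $N$. If $\int H^{k/2}=\infty$, Fatou's lemma shows that $N^{k/2}$ times that integral tends to infinity. In either case choose $m$ large for each $N$, and let $N\to\infty$. When $\int\psi(H)^k=\infty$, apply the first argument to $R_{k+1}$. □

If $\pi_1f,\dots,\pi_{k-1}f$ vanish for every $f$, then $R_kf=U_nf-P^mf$, and part (i) describes the U-process itself. The classes that prove (iii) are not degenerate in this sense. We do not know whether $\int H^{k/2}<\infty$ would suffice for degenerate classes when $k\ge3$.

Goodness-of-fit statistics illustrate the theorems. For any symmetric statistic $r(x_1,\dots,x_m)$, the indicators $f_t$ of the sets $\{r\le t\}$ are nested, so they have the uniform entropy bound $2\log(e/\varepsilon)$. Right continuity allows us to restrict $t$ to the rationals. By (4), the empirical distribution function of $r$ over all $m$-subsets of the sample, once centered, differs from its Hájek projection by at most $Cm/n$ in expected supremum norm, whatever $r$ and $P$ may be.

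Now let $P$ be uniform on the circle, and let $r$ be invariant under rotations. The case $m=2$ is the final example of Nolan and Pollard (1988). For every $m$, the projection $\pi_1f_t$ vanishes and $\pi_2f_t(x,y)$ is an even function of $x-y$. Put

$$r_\alpha=m^{-1}\Big|\sum_{a\le m}e^{i\alpha x_a}\Big|^2,\qquad b_\alpha=\Big(\frac m{m-1}\Big)^{1/2}(r_\alpha-1),\qquad\alpha=1,2,\dots .$$

The $b_\alpha$ are orthonormal under $P^m$. Expansion of $h_{f_t}$ in cosines shows that the approximating process in Theorem 20, for $k=2$ and any $m=o(n)$, is

$$Qf_t=\sum_{\alpha\ge1}\lambda_\alpha(t)(E_\alpha-1),\qquad\lambda_\alpha(t)=P^m(f_tb_\alpha),$$

where the $E_\alpha$ are independent standard exponential variables.

Take $r$ to be the Rayleigh statistic $r_1$, and let $m\to\infty$. The $r_\alpha$ converge jointly, with all moments, to independent standard exponentials. Hence $\lambda_1(t)\to-te^{-t}$, and $\lambda_\alpha(t)\to0$ for each $\alpha\ge2$.

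The tail of the series is negligible. Polynomials are dense in $\mathscr L^2$ of the exponential distribution, so for large $m$ the function $f_t$ is close in $\mathscr L^2(P^m)$ to a fixed polynomial in $r_1$. That polynomial is orthogonal to $b_\alpha$ once $\alpha$ exceeds its degree. Thus $Qf_t\to te^{-t}(1-E_1)$ in $\mathscr L^2$ for each $t\ge0$. Because $P^mf_t\to1-e^{-t}$ uniformly, the equicontinuity of $Q$ makes this convergence uniform in $t$, in probability.

Consequently, whenever $m\to\infty$ and $m/n\to0$, the processes $(n/m)(U_nf_t-P^mf_t)$ converge in distribution, under the uniform metric, to

$$te^{-t}(1-E_1),\qquad t\ge0 .$$
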